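# On the Failure of Linear Speedup for Exploration in Personalized Federated Reinforcement Learning with Shared Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated reinforcement learning, $N$ agents face different dynamics, and their value functions factor as $\Phi\theta^i$ with a shared representation $\Phi$ and individual heads $\theta^i$. Linear speedups in $N$ have been reported for policy evaluation in this model, and the extension to control was posed as an open problem. We show that the extension is false when the agents must explore, even with deterministic dynamics and unlimited communication.

Let $\Phi$ have rank $d$ within $D$ known features. Each agent needs $O(d)$ episodes if $\Phi$ is known, $O(1+dD/N)$ if the heads are known, and $O(D)$ if it learns alone. When both factors are unknown and each agent follows a single trajectory, we prove that each needs $\Omega(D/\log^5(ND))$ episodes, already for $d=1$. Learning alone is therefore minimax optimal up to logarithmic factors.

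We also prove polynomial separations for tabular MDPs, including one with i.i.d. initial states and constant horizon. Finally, suppose that there are $K$ distinct heads and that the optimal return is known. Then $D^{K\pm o(1)}$ agents are necessary and sufficient for learning with a constant number of episodes each.

## 1 Introduction

The main promise of federated reinforcement learning (FedRL) is a *linear speedup*: with $N$ agents, each should need a $1/N$ share of the data (Khodadadian et al., 2022). Agents in different environments cannot be expected to use one value function. Xiong et al. (2025) therefore proposed a personalized framework, in which the agents learn a common representation $\Phi$ and keep individual heads $\theta^i$. They studied the speedup of temporal difference (TD) learning in this framework. They also gave versions of Q-learning and DQN, and left the theory of control open.

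Subsequent speedup guarantees for personalized control assume that the agents' policies already explore (Wang et al., 2026b) or that the dynamics are shared (Woo et al., 2026). They do not say whether the shared representation alone is enough.

> *If the optimal value functions of heterogeneous agents share an unknown low-dimensional representation, can the agents divide the cost of exploration among themselves?*

There is a good reason to expect that they can. With $D$ ambient features, the model has $dD+dN$ parameters. In deterministic environments, $dN$ suboptimal episodes suffice to learn the heads given the representation. Likewise, $dD$ suffice to learn the representation given the heads. This suggests a cost of $O(d+dD/N)$ episodes per agent. We show that no algorithm achieves this cost.

**Table 1.** Episodes per agent, $T$, for constant average regret. For tabular problems, $D\asymp|\mathcal S||\mathcal A|$.

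| Side information | Features | Restarts | Rank | Result |
|---|---|---|---|---|
| Representation | any | any | $d$ | $T=O(d)$ |
| Heads | any | any | $d$ | $T=O(1+dD/N)$ |
| None | any | any | $d$ | $T=O(D)$ without communication |
| **None** | linear | Markovian | $1$ | $T=\Omega(D/\log^5(ND))$ |
| **None** | tabular | Markovian | $1$ | $T\ge D^{1/2-o(1)}$ if $N=\mathrm{poly}(D)$ |
| **None** | tabular | i.i.d. | $O_\eta(1)$ | $NT^4=\Omega_\eta(D^{2-\eta})$ |
| **Optimal return, $K$ heads** | tabular | Markovian | $K$ | $T=O_K(1)$ takes $N=D^{K\pm o(1)}$ |

Our contributions are as follows.

- **No polynomial speedup at rank one.** Agents with identical optimal values obtain an $N$-fold speedup, however different their dynamics are. If one percent of the agents instead have the head $0$, the best possible speedup becomes polylogarithmic (Theorem 4.5).
- **Tabular lower bounds.** The failure persists when $\Phi$ is an unrestricted table, as in Xiong et al. (2025) (Theorem 4.7). Even with i.i.d. initial states and constant horizon, learning with a constant number of episodes each takes nearly $D^2$ agents rather than $D$ (Theorem 4.8).
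- **A sharp exponent when the optimal return is known.** With $K$ distinct heads, we give an algorithm that needs $O(K)$ episodes from each of $O((D+1)^K)$ agents. We prove that the exponent $K$ is optimal (Theorem 4.9).

The lower bounds are information-theoretic. Related work is discussed in Appendix A.

## 2 Problem Formulation

### 2.1 Preliminaries: Federated Exploration

The agents share a finite layered state set $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$ and a finite action set $\mathcal A$. Agent $i\in[N]$ has unknown deterministic transitions from each layer to the next. Its rewards $R^i(s,a)\ge0$ are also unknown and deterministic, and they sum to at most $1$ along any path. Its optimal values within an episode are $Q^{i,*}$ and $V^{i,*}$.

We consider two ways of starting a new episode.

- **Markovian restarts.** The next initial state is a fixed, agent-specific function of the last state of the previous episode. Each agent thus follows a single trajectory. This is a special case of the usual online protocol with arbitrary initial states (Wen and Van Roy, 2013; Jin et al., 2020).
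- **I.i.d. restarts.** Initial states are drawn independently from a known distribution.

Each agent plays $T$ episodes. A server sees every state, action and reward immediately. It chooses all actions and advances the agents in any order it likes. Any federated algorithm can be simulated in this way. The *average regret* is

$$
\mathrm{Reg}=\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\Big(V^{i,*}(s^i_{t,1})-\sum_{h=1}^H R^i(s^i_{t,h},a^i_{t,h})\Big).
$$

Speedup refers to the reduction in the number $T$ needed to reach a fixed average regret.

### 2.2 Personalized Control with Shared Representations

**Assumption 2.1.** There is a known map $\psi:\mathcal S\cup(\mathcal S\times\mathcal A)\to\mathbb R^D$, an unknown matrix $B\in\mathbb R^{D\times d}$, and unknown heads $\theta^i\in\mathbb R^d$. With $\Phi=\psi^\top B$,

$$
Q^{i,*}(s,a)=\Phi(s,a)\,\theta^i,\qquad V^{i,*}(s)=\Phi(s)\,\theta^i\qquad\text{for all } i,s,a. \tag{1}
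$$

We call $d$ the *rank*. An instance is *tabular* if $\psi$ is one-hot. In that case $D=|\mathcal S|(|\mathcal A|+1)$ and $\Phi$ is unrestricted.

**Remark 2.2.** A general $\psi$ gives the shared-subspace model of Collins et al. (2021) and Wang et al. (2026a,b). We require both $Q^{i,*}$ and $V^{i,*}$ to be linear, as in Du et al. (2021), and we require deterministic dynamics. Both requirements strengthen the lower bounds. They also rule out the known single-agent obstacles, as the next section shows.

## 3 Algorithms with Side Information

By (1), an observed transition $(s,a,R,s')$ of agent $i$ gives the equation

$$
(\psi(s,a)-\psi(s'))^\top w=R \tag{2}
$$

for $w=B\theta^i$, where $\psi(s')=0$ after the last step. Call $w$ *valid* if $\psi(s)^\top w=\max_a\psi(s,a)^\top w\in[0,1]$ for every $s$.

**Optimistic elimination.** Among the valid vectors that satisfy all recorded equations, choose one that maximizes the value of the initial state. Act greedily for it. This is a standard method in the spirit of Wen and Van Roy (2013).

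**Proposition 3.1.** For any sequence of initial states, optimistic elimination achieves:

1. $\mathrm{Reg}\le D/T$ without communication;
2. $\mathrm{Reg}\le d/T$ if $B$ is known;
3. $\mathrm{Reg}\le dD/(NT)$ if the heads are known;
4. $\mathrm{Reg}\le D/(NT)$ if the heads are known to be equal.

**Committee elimination.** Call an instance *$K$-solvable* if it has at most $K$ distinct heads and $V^{i,*}=1$ on $\mathcal S_1$ for all $i$. For such instances, serve the agents one after another as follows.

1. Choose valid vectors $w_1,\dots,w_K$, each giving value $1$ to every state of $\mathcal S_1$. Require that, for every earlier agent, some $w_\kappa$ satisfies all equations of that agent.
2. In each episode, the current agent acts greedily for the first $w_\kappa$ that satisfies all of its own equations. If none remains, it acts arbitrarily.

**Proposition 3.2.** On $K$-solvable instances, for any sequence of initial states, committee elimination achieves

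$$
\mathrm{Reg}\le \frac KT+\frac{(D+1)^K}{N}.
$$

## 4 Lower Bounds for Unknown Representations

### 4.1 Locks

The constructions with Markovian restarts share one component.

**Definition 4.1 (Lock).** A lock has layers $X_0=\{x_0\},X_1,\dots,X_L$, an action set, and a prime $p$. It moves by a known rule $x'=\Gamma(x,a,y)$, which is injective in the *coin* $y\in\mathbb F_p$.

A random *secret* $f$ marks every state and every state-action pair as true or false. It also assigns a permutation $\sigma_{x,a}$ of $\mathbb F_p$ to each nonterminal pair.

*Driving* the lock with noise $u\in\mathbb F_p^L$ means using the coin $\sigma_{x,a}(u_{h+1})$ at each pair $(x,a)$ of layer $h$. The noise is *clean* if none of its entries lies in a fixed set $Z\subset\mathbb F_p$. A path is *winning* if all its pairs, including the terminal one, are true.

The lock has *strength* $b$ if the following hold.

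- **(L1)** The state $x_0$ is true, and every later layer has a true state and a false state. A state is true exactly when one of its pairs is true. A terminal pair has the same mark as its state.
- **(L2)** Under clean noise, along every path from $x_0$, each nonterminal pair has the same mark as its successor.
- **(L3)** A random path that is independent of $f$, and whose coins are i.i.d. uniform, is winning with probability at most $2^{-b}$.

Once its coins are fixed, a lock is a deterministic MDP. We *arm* it by making two changes. First, we pay reward $1$ at true terminal states. Second, whenever a pair and its successor have different marks, we redirect the pair to a state of the next layer that has the pair's mark.

**Lemma 4.2.** In an armed lock, $Q^*$ and $V^*$ are the indicators of the true pairs and true states, and only winning paths are rewarded. If the lock is driven by clean noise, arming changes no transition reachable from $x_0$.

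**Lemma 4.3 (Fingerprint lock).** For every $L\ge1$ and prime $p>L$, there is a lock of strength $L$ with two actions and $|Z|=L$. Its states and pairs carry known labels from a set of size $3(L+1)p^2$. For each secret, the marks depend only on the labels.

**Lemma 4.4 (Sum-check lock).** For every $k\ge1$ and prime $p\ge2(k+1)$, there is a lock of strength $b=2^k-1$ with $L=kb$ and $|Z|=1$. It has $p$ actions and at most $p^{k+1}$ states per layer.

### 4.2 Main Results

A *family* is a distribution over instances with the same $\mathcal S$, $\mathcal A$ and $\psi$. The algorithm may know the family. Expectations include the draw of the instance, so each bound also holds on some fixed instance.

**Theorem 4.5 (Rank one, linear features).** Let $N,T\ge1$, $\delta\in(0,1/3)$ and $L=\lceil\log_2(NT/\delta)\rceil$. There is a rank-one family with Markovian restarts, two actions, $H\le 2L+1$ and

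$$
D\le 40\,TL^5/\delta^3,
$$

on which every algorithm has $\mathbb E[\mathrm{Reg}]\ge1-3\delta$. The heads are i.i.d. in $\{0,1\}$, and each equals $1$ with probability at least $1-\delta$.

Let $T^*(N,D)$ be the least $T$ for which some algorithm has $\mathbb E[\mathrm{Reg}]\le1/2$ on every rank-one instance with Markovian restarts and at most $D$ features.

**Corollary 4.6.** For an absolute constant $c>0$ and all $N,D\ge1$,

$$
\frac{c\,D}{\log^5(2ND)}\le T^*(N,D)\le 2D.
$$

**Remark.** The upper bound uses no communication. In the hard family, all agents have a common optimal policy, which can be read off from $\Phi$. The usual task-diversity condition also holds, since $\mathbb E[(\theta^i)^2]\ge1-\delta$. Revealing one bit per agent, its head, would reduce the cost to $\lceil2D/N\rceil$ episodes.

The state space in Theorem 4.5 is large. The next three theorems are tabular. Write $\Lambda=\log\log(16NT)$.

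**Theorem 4.7 (Rank one, tabular).** There is an absolute constant $C$ with the following property. For all $N,T\ge1$, some tabular rank-one family with Markovian restarts and

$$
D\le T^2e^{C\Lambda^2}
$$

forces $\mathbb E[\mathrm{Reg}]\ge0.7$ for every algorithm.

Thus, with polynomially or even quasi-polynomially many agents, each still needs $D^{1/2-o(1)}$ episodes.

**Theorem 4.8 (I.i.d. restarts, tabular).** For every $\eta>0$ there are constants $d,H,C$ with the following property. For all $N,T\ge1$, some tabular family with i.i.d. restarts, rank $d$, horizon $H$ and

$$
D\le C\,(NT^4)^{1/2+\eta}
$$

forces $\mathbb E[\mathrm{Reg}]\ge0.9$ for every algorithm. The same holds with $d=1$ if $0.9$ is replaced by a constant $\varepsilon(\eta)>0$.

For $N=D$, a linear speedup would give $T=O(1)$. Theorem 4.8 forces $T\ge D^{1/4-O(\eta)}$.

**Theorem 4.9 (Known optimal return).** For every $K\ge2$ there is a constant $C_K$ with the following property. For all $N,T\ge1$, some family of tabular $K$-solvable instances with Markovian restarts and

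$$
D\le T^2N^{1/K}e^{C_K\Lambda^2}
$$

forces $\mathbb E[\mathrm{Reg}]\ge0.8$ for every algorithm.

Consequently, for fixed $K$ and fixed $T\ge4K$, the least number of agents that achieves average regret $1/2$ on all such instances of size at most $D$ is $D^{K\pm o(1)}$.

In this family every agent can earn reward $1$ in every episode. The failure of linear speedup therefore does not depend on agents with zero reward.

### 4.3 Intuitions and Proof Sketch

When all heads are equal, an unrewarded episode is still informative. A wrong action never leads to a state of value $1$, so pooled data reveal such states by their absence. Our constructions cancel this signal exactly.

Under uniform noise, a false path through a lock occasionally becomes true by accident. We arm the lock only for agents whose noise is clean, and these agents have no accidents. The few remaining agents supply all the missing accidents. Their optimal values vanish, so they satisfy (1) as well. Over the whole population, one pass through the lock shows uniform coins, whatever the secret is.

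Repeated passes by the same agent could expose the secret, so we hide the lock among decoys. In Theorem 4.5, a door closes after a failed attempt. In Theorems 4.7 and 4.9, every episode offers new doors, and a concealed counter supplies fresh noise. These two theorems count states rather than features. They therefore need a lock with very few states, which the sum-check protocol provides.

With i.i.d. restarts, the environment cannot keep a counter. In Theorem 4.8 we match moments instead. The first useful event is then that one agent finds hidden doors from two different initial states. This coincidence gives the exponent $2$.

## 5 Application to Discounted Control

Xiong et al. (2025) work with discounted MDPs and one trajectory per agent. Using the restart rule as the transition out of layer $H$ turns our instances into such MDPs.

**Corollary 5.1.** Fix $\gamma\in(0,1)$ and a family from Theorem 4.7, 4.8 or 4.9. Its discounted optimal value functions have a shared representation with the same rank and heads. Every agent with a nonzero head can earn a reward once every $H$ steps. Yet under any algorithm, with probability at least $0.8$, no agent receives a reward in its first $HT$ steps.

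The corollary applies to the Q-learning and DQN methods of that paper, under any sampling policies.

**Limitations and open problems.** Our bounds concern the cost of reaching a fixed accuracy. They do not contradict speedups for policy evaluation, for convergence to stationary points, or under coverage assumptions.

The instances with Markovian restarts retain memory over many episodes, so they do not mix quickly. Only the instances of Theorem 4.8 regenerate in constant time.

Corollary 4.6 is tight up to logarithmic factors, and the exponent $K$ in Theorem 4.9 is tight. We have no matching upper bounds for Theorems 4.7 and 4.8. In particular, we do not know whether $\mathrm{poly}(D)$ agents make $T$ independent of $D$ under i.i.d. restarts and long horizons.

## Appendix A: Related Work

**Personalized FedRL.** Xiong et al. (2025) and Wang et al. (2026a) study TD learning with a shared representation. Wang et al. (2026b) obtain a linear speedup for actor-critic convergence to stationary points, under exploration and ergodicity assumptions. Agarwal et al. (2022) and Woo et al. (2026) treat exploration with shared dynamics and different rewards.

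**Multi-task representation learning.** Cheng et al. (2022) and Agarwal et al. (2023) assume shared low-rank structure in the transition kernels. Hu et al. (2021) assume that the shared value class is approximately closed under Bellman backups. With exact closure, their lower bound on total regret is $\Omega(Nd\sqrt{HT}+D\sqrt{HdNT})$ in our notation. Per agent, its term in $D$ vanishes as $N$ grows. We assume only that the optimal values are realizable, and our lower bounds do not apply to these stronger models.

**Lower bounds in RL.** Weisz et al. (2021a) prove hardness with known features, whereas our instances are easy once $\Phi$ is known. Sam et al. (2022) exhibit error amplification for a single MDP with low-rank $Q^*$ under restricted observations. Barnea et al. (2026) limit the number of adaptive phases, while we allow full adaptivity. Chen et al. (2023) allow corrupted reports, while all our agents are honest and satisfy (1) exactly.

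Theorem 4.9 resembles the lower bound of Kwon et al. (2021) for latent MDPs, which is exponential in the number of types. There, the hidden type is redrawn in each episode. Here it persists, and agents of one type share their values but not their dynamics.

**Techniques.** Hiding Bellman constraints by averaging over planted environments appears in Foster et al. (2022). Our locks adapt polynomial fingerprinting (Motwani and Raghavan, 1995) and the claim-reduction step of the sum-check protocol (Lund et al., 1992). Hiding an atom at zero by moment matching is familiar from support-size estimation (Wu and Yang, 2019). Proposition 3.2 multiplies constraints and counts dimensions in a tensor space, an idea used by Weisz et al. (2021b).

## Appendix B: Proofs of the Propositions and Lemmas

### B.1 Proof of Proposition 3.1

Consider episodes played one at a time, with known features $\chi^i$ in $\mathbb R^n$ and a common true parameter $w^*$. Define validity and (2) using $\chi^i$, for every participating agent.

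The valid vectors that satisfy the recorded equations form a finite union of polyhedra, which contains $w^*$. The objective is linear and bounded on this set, so an optimistic vector $w$ exists.

Suppose that $w$ satisfies the equations of the new episode. Since $w$ is valid and the actions are greedy, these equations telescope. The return is then $\chi^i(s_1)^\top w\ge V^{i,*}(s_1)$, so the episode is optimal. Otherwise, the affine space of solutions loses a dimension. Hence at most $n$ episodes are suboptimal, and each has regret at most $1$.

For the first two claims, apply this to each agent separately, with features $\psi$ or $B^\top\psi$. For the last two, apply it to all agents together, with features $\psi\otimes\theta^i$ or $\psi$. ∎

### B.2 Proof of Proposition 3.2

The true parameters, repeated if necessary, always form an admissible committee. An episode that does not contradict the current $w_\kappa$ has return $1$, by telescoping. So an agent that does not contradict the whole committee has fewer than $K$ suboptimal episodes.

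Suppose that agent $i$ contradicts the whole committee. Write its equations as $\ell(w)=0$ with $\ell$ affine. Choose $\ell_1,\dots,\ell_K$ among them with $\ell_\kappa(w_\kappa)\ne0$, and set

$$
F_i(v_1,\dots,v_K)=\prod_{\kappa=1}^K\ell_\kappa(v_\kappa).
$$

Then $F_i$ is nonzero at the committee of agent $i$. It vanishes at every later committee, because some member of that committee satisfies all equations of agent $i$.

The evaluation matrix of these polynomials at the corresponding committees is triangular with nonzero diagonal. The polynomials are therefore linearly independent. They are affine in each $v_\kappa$, so they lie in a space of dimension $(D+1)^K$. At most $(D+1)^K$ agents can thus contradict their committee, and each has total regret at most $T$. ∎

### B.3 Proof of Lemma 4.2

After arming, every nonterminal pair has the same mark as its successor. Backward induction with (L1) gives the optimal values.

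A true state can be entered only from a true pair, and the state of that pair is itself true. So every rewarded path is winning. The last claim is (L2). ∎

### B.4 Proof of Lemma 4.3

Let $f$ be uniform on $\{0,1\}^L$. A state in layer $h\ge1$ is $(\alpha,y)\in\{0,1\}^h\times\mathbb F_p$, and $x_0=(\emptyset,0)$. Set

$$
\Gamma((\alpha,y),a,y')=(\alpha a,y'),\qquad F_\alpha(y)=\sum_{j=1}^{h}\alpha_jy^{j-1}.
$$

The state $(\alpha,y)$ is true if $F_\alpha(y)=F_{f_{1:h}}(y)$. A nonterminal pair is true if its state is true and $a=f_{h+1}$. Terminal pairs inherit the mark of their state.

Label a state by $(h,y,F_\alpha(y))$, and label a pair by this triple together with $a$. This uses at most $3(L+1)p^2$ labels, and the marks depend only on them.

The word $f_{1:h}$ gives a true state, and flipping its first bit gives a false state. The rest of (L1) is immediate.

If $\alpha a\ne f_{1:h+1}$, then $F_{\alpha a}-F_{f_{1:h+1}}$ is a nonzero polynomial with fewer than $L$ roots. Fix any $Z$ of size $L$, and choose $\sigma_{x,a}$ so that $\sigma_{x,a}(Z)$ contains these roots. If $\alpha a=f_{1:h+1}$, let $\sigma_{x,a}$ be the identity.

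Under clean noise, a reachable state is true exactly when its word is a prefix of $f$. This gives (L2). The first $L$ actions of a winning path spell $f$, which gives (L3). ∎

### B.5 Proof of Lemma 4.4

Let $\mathcal F$ be the space of multilinear polynomials in $k$ variables over $\mathbb F_p$ with zero constant term. It has dimension $b$. Let $f$ be uniform on $\mathcal F$.

A state in layer $h\ge1$ is $(z,v)\in\mathbb F_p^k\times\mathbb F_p$, read as the claim $f(z)=v$. Let $x_0=(0,0)$. Actions lie in $\mathbb F_p$. In layer $h$, put $j=1+(h\bmod k)$ and

$$
\Gamma((z,v),a,y)=(z+y\mathbf e_j,\;v+ay).
$$

Define the errors $e=v-f(z)$ and $g=a-\partial_jf(z)$. A state is true if $e=0$, and a nonterminal pair is true if $e=g=0$. Terminal pairs inherit the mark of their state. Then (L1) holds.

By multilinearity, the successor has error $e+yg$. Take $Z=\{0\}$. Let $\sigma_{x,a}(u)=u-e/g$ if $g\ne0$, and let $\sigma_{x,a}$ be the identity otherwise. Under clean noise, the successor has error $ug\ne0$ when $g\neq0$, and error $e$ when $g=0$. This gives (L2).

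For (L3), let $(z^m,v^m)$ be the state in layer $mk$, for $m\in[b]$. Each block of $k$ steps adds a fresh uniform coin to every coordinate. Hence $z^1,\dots,z^b$ are i.i.d. uniform.

Let $\rho$ be the rank of the evaluation maps at these points, as linear functionals on $\mathcal F$. A winning path has $f(z^m)=v^m$ for all $m$. Given the path, this has probability at most $p^{-\rho}$.

Before the $m$-th point is added, the rank is less than $b$. So some nonzero $q\in\mathcal F$ vanishes at all earlier points. Since $q$ has degree at most $k$, the Schwartz–Zippel lemma gives $\mathbb P(q(z^m)=0)\le k/p$, conditionally on the earlier points. If $q(z^m)\ne0$, the rank increases. Therefore

$$
\mathbb E[p^{-\rho}]\le\Big(\frac kp+\frac1p\Big)^b\le2^{-b}.\qquad∎
$$

## Appendix C: Proofs of Main Results

### C.1 Comparison with a Null Process

Each family first draws a secret and then draws the agents independently. By conditioning on the algorithm's random seed, we may assume that it is deterministic.

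For each family we define a *null process*, which pays no rewards and does not involve the secret. Let $\mathbb P_0$ be the law under which the secret and the null transcript are drawn independently.

For each secret, we designate some null transcripts as *safe*. We show that, given the secret, each safe transcript has the same probability in the real and null processes. Summing over secrets and safe transcripts gives

$$
\mathbb P(\text{safe and }\mathcal E)=\mathbb P_0(\text{safe and }\mathcal E) \tag{3}
$$

for every event $\mathcal E$ determined by the secret and the transcript. In particular, no agent receives a reward with probability at least $\mathbb P_0(\text{safe})$.

### C.2 Proof of Theorem 4.5 and Corollary 4.6

**Construction.** Choose a prime $p\in[L^2/\delta,2L^2/\delta]$ and use the fingerprint lock. Let $M$ be the least power of two with $M\ge T/\delta$. Then $T<M\le 2T/\delta$ and $M\le2^L$.

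An episode begins by descending a binary tree to one of $M$ *doors*. Every state also records a set $\mathcal C\subseteq[M]$ of closed doors, which is initially empty. An open door $j$ leads to copy $j$ of the lock. A closed door leads to a chain of unrewarded sink states. The horizon is $\log_2M+L+1\le2L+1$.

If an episode ends in copy $j$ without a reward, the restart rule adds $j$ to $\mathcal C$. When $\mathcal C=[M]$, it is emptied. The reward will be a function of the last state, so these restarts are Markovian.

The secret consists of the lock secret $f$ and an independent uniform *live* door $j^*$. Agent $i$ draws independent uniform vectors $u^{i,j}\in\mathbb F_p^L$ for $j\in[M]$. Its copy $j^*$ is driven by $u^{i,j^*}$. Every other copy $j$ uses the entries of $u^{i,j}$ directly as coins.

If $u^{i,j^*}$ is clean, set $\theta^i=1$ and arm copy $j^*$. Otherwise set $\theta^i=0$. There are no other rewards. The heads are i.i.d., and $\mathbb P(\theta^i=0)\le L^2/p\le\delta$.

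**Representation.** Use one coordinate for each door, and one for each combination of a door and a lock label.

- A state or pair in copy $j$ has the unit vector of $j$ and its label.
- A tree node has the sum of the unit vectors of the open doors below it. A pair in the tree has the corresponding sum for the chosen child.
- Sink states and their pairs have the zero vector.

Let $B\in\{0,1\}^D$ indicate the door $j^*$ and the true labels of copy $j^*$. By Lemma 4.2, (1) holds when $\theta^i=1$. It also holds when $\theta^i=0$, since all rewards then vanish. As $L\ge2$,

$$
D\le M\big(1+3(L+1)p^2\big)\le40\,TL^5/\delta^3.
$$

**Safe transcripts.** The null process has the same tree and closing rule, and it uses fresh uniform coins. Call a null transcript safe if it contains no winning path.

Since $T<M$, each agent enters each lock at most once in such a transcript. Each observed transition in a lock determines its coin. Given the secret, it therefore determines one entry of the corresponding noise vector.

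By Lemma 4.2, arming changes no reachable transition and rewards no path of a safe transcript. Induction over the steps shows that the real process produces the transcript exactly when these distinct noise entries take their prescribed values. The entries are i.i.d. uniform. So the real and null probabilities agree.

**Regret.** By (L3), $\mathbb P_0(\text{unsafe})\le NT2^{-L}\le\delta$. Fix $i$ and $t$. Under $\mathbb P_0$, agent $i$ enters door $j^*$ before episode $t$ with probability at most $T/M\le\delta$.

By (3), with probability at least $1-2\delta$, the real transcript is safe and $j^*$ is still open in that episode. If also $\theta^i=1$, the episode has optimal value $1$ and return $0$. Every episode therefore has expected regret at least $1-3\delta$. This proves the theorem.

For the corollary, Proposition 3.1 gives $T^*\le2D$. Apply the theorem with $T=T^*$ and $\delta=1/8$. Its regret bound exceeds $1/2$, so the family must have more than $D$ features. Hence

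$$
D<40\cdot8^3\,T^*\lceil\log_2(16ND)\rceil^5.\qquad∎
$$

### C.3 Proof of Theorems 4.7 and 4.9

We use one construction with two choices of parameters.

| | Worlds | $r$ | Doors per world, $M$ |
|---|---|---|---|
| Theorem 4.7 | $K=1$ | $\lceil\log_2(10N)\rceil$ | $2T$ |
| Theorem 4.9 | $K\ge2$ | $K-1$ | $\lceil T(10N)^{1/K}\rceil$ |

In both cases $N(T/M)^{r+1}\le1/10$. Let $k$ be least with $b=2^k-1\ge\log_2(10NT)$, and put $L=kb$. Choose a prime $p\in[10rL,20rL]$ and use the sum-check lock.

**States.** There is one *room* for each $t\in[T]$ and $c\in\mathbb Z_{r+1}$. A room is a binary tree of depth $\lceil\log_2KM\rceil$ with $KM$ leaves, called doors. Action $0$ moves left and all other actions move right. At a node with one child, all actions move to that child.

The doors are divided into $K$ *worlds* of size $M$, and each door leads to its own copy of the lock. A room has at most $KM(L+3)p^{k+1}$ states, so

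$$
D\le TM\cdot2K(r+1)(L+3)p^{k+2}.
$$

Since $k=O(\Lambda)$ and $\log p=O(\Lambda+\log K)$, this gives both stated size bounds.

The secret consists of $f$ and, independently for each $t$ and each world, a uniform live door. The live doors do not depend on $c$.

**Dynamics of one agent.** The agent draws independent uniform offsets $o_t\in\mathbb Z_{r+1}$ and vectors $v^t\in\mathbb F_p^L$, for $t\in[T]$. Independently of these, it draws a block $U_\kappa=(u^{\kappa,0},\dots,u^{\kappa,r-1})$ of noise vectors for each world $\kappa$. The law of the blocks is given below.

Room $(t,c)$ has the *count* $n=c-o_t\in\{0,\dots,r\}$. If $n<r$, the live lock of world $\kappa$ in this room is driven by $u^{\kappa,n}$. All other locks in the room use $v^t$ directly as coins.

The agent starts in room $(1,o_1)$. After an episode with count $n$, set $n'=\min\{r,n+1\}$ if a live door was entered, and $n'=n$ otherwise. The next room is $(t+1,n'+o_{t+1})$, with $t$ taken cyclically. This room is a function of the last state.

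Call a world clean if all vectors in its block are clean. If no world is clean, the agent has no rewards and has head $0$. Otherwise, let $\kappa$ be its first clean world. Arm the live lock of world $\kappa$ in every room, and give the agent the head $\mathbf e_\kappa\in\mathbb R^K$.

By Lemma 4.2, the optimal values of such an agent are indicators. They equal $1$ on the true states and pairs of these locks, and on the tree paths that lead to them. They depend only on the secret and on $\kappa$. So (1) holds with $d=K$, and every root has value $1$ when the head is nonzero.

**Law of the blocks.** A uniform block fails to be clean with probability $\beta\le rL/p\le1/10$. For Theorem 4.7, take $U_1$ uniform.

For Theorem 4.9, first draw the set $J\subseteq[K]$ of clean worlds with probability

$$
(1-\beta)^{|J|}\beta^{K-|J|}-(-1)^{|J|}\beta^K. \tag{4}
$$

These numbers are nonnegative because $\beta\le1/2$. The second term cancels when we sum over the membership of any one world. Hence (4) is a probability law, and any $K-1$ memberships are i.i.d. with mean $1-\beta$.

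Given $J$, draw the blocks independently and uniformly, subject to being clean or not as prescribed. Any $K-1$ blocks are then independent and uniform. The set $J=\emptyset$ has probability zero, so every instance is $K$-solvable.

**Safe transcripts.** In the null process, episode $t$ of each agent starts in room $(t,c)$ with a fresh uniform $c$. All coins are fresh and uniform. Call a null transcript safe if no path is winning and every agent enters at most $r$ live doors.

Fix the secret and a safe transcript. For each agent, they determine the count in every episode, and hence the required offsets. Every live door is entered with a count less than $r$. Different entries have different counts, so they use different noise vectors. An episode through any other door uses its own vector $v^t$.

Every armed lock that is entered is driven by clean noise. By Lemma 4.2, arming affects neither the transitions nor the zero rewards in this transcript. Induction over the steps shows that the transcript occurs exactly when the offsets and these $T$ distinct vectors take their prescribed values, for every agent.

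These variables are jointly uniform. For Theorem 4.9, this holds because they involve at most $r=K-1$ blocks. The real probability is therefore $((r+1)p^L)^{-NT}$, which is also the null probability.

**Regret.** Under $\mathbb P_0$, condition on the transcript. The episodes of a fixed agent enter live doors independently, each with probability $1/M$. Together with (L3), this gives

$$
\mathbb P_0(\text{unsafe})\le N\binom T{r+1}M^{-(r+1)}+NT2^{-b}\le0.2.
$$

By (3), no reward is received with probability at least $0.8$. Every episode then has regret $1$, unless its agent has head $0$. That exception has probability at most $0.1$ in Theorem 4.7 and never occurs in Theorem 4.9. This proves both lower bounds.

Finally, fix $K$, $T\ge4K$ and $\eta>0$. If $N\le D^{K-\eta}$ and $D$ is large, the family of Theorem 4.9 has at most $D$ features. So more than $D^{K-\eta}$ agents are necessary. By Proposition 3.2, $4(D+1)^K$ agents are sufficient. ∎

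### C.4 Proof of Theorem 4.8

Let $k=\lceil3/(2\eta)\rceil$, $n=k+1$ and $\beta=2^{-n}n^{-2}$. For the first claim, take $K=\lceil3\beta^{-k}\rceil$ and $\delta=1/20$. For the rank-one claim, take $K=1$ and $\delta=\beta^k/2$. Set

$$
A=\max\big\{2,\,K,\,\lceil(3NT^2/\delta)^{1/(2k)}\rceil\big\},\qquad M=A^k,\qquad m=TA.
$$

**States.** The action set is $[A]$. Each episode starts in one of $m$ *contexts*, chosen uniformly. The first action, taken modulo $K$, selects one of $K$ worlds in that context. The next $k$ actions descend a complete $A$-ary tree to one of $M$ doors.

Behind each door is a *maze*, which has an entry state followed by $k$ layers of $A$ states. From each nonterminal state of the maze, action $a$ tries the edge to state $a$ of the next layer. An open edge leads to that state, and a blocked edge leads to a chain of sinks. A *column* is the set of edges with a common target.

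The horizon is $2k+2$, and $|\mathcal S|\le(2k+3)\,mKMA$. Hence

$$
D=O_\eta(TA^{k+3})=O_\eta\big(T(NT^2)^{1/2+\eta}\big)=O_\eta\big((NT^4)^{1/2+\eta}\big).
$$

**Moment matching.** In the null process, the columns of all agents are independent. Each column draws $\lambda$ uniformly from $\{1/n,\dots,n/n\}$ and then opens each of its edges independently with probability $\lambda$.

Let $\mu\in\{0,1\}$ indicate whether one distinguished edge is open, and let $\nu_0$ be the law of $(\lambda,\mu)$. Then $\nu_0(j/n,1)=j/n^2$ for $0\le j\le n$. Define

$$
\nu_1(j/n,1)=\frac j{n^2}+\beta(-1)^j\binom nj\quad(0\le j\le n),\qquad\nu_1(\cdot,0)=\nu_0(\cdot,0).
$$

These numbers are nonnegative, because $\beta\binom nj\le n^{-2}$ and the term for $j=0$ equals $\beta$. The $n$-th finite difference of a polynomial of degree at most $k$ vanishes. Therefore

$$
\mathbb E_{\nu_1}[g(\lambda,\mu)]=\mathbb E_{\nu_0}[g(\lambda,\mu)] \tag{5}
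$$

whenever $g(\cdot,0)$ and $g(\cdot,1)$ are polynomials of degree at most $k$. In particular, $\nu_1$ is a probability law. It has mass $\beta$ at $(0,1)$.

**Dynamics of one agent.** Independently for each context and world, the secret specifies a uniform live door and a uniform *key* $(f_1,\dots,f_k)\in[A]^k$. In the live maze, the *key column* of layer $h$ is the column with target $f_h$. Its distinguished edge comes from $f_{h-1}$, where $f_0$ is the entry state.

The agent draws independent pairs $(\lambda_{\kappa,h},\mu_{\kappa,h})\sim\nu_1$ for $\kappa\in[K]$ and $h\in[k]$. It uses the same pairs in every context.

In a key column of world $\kappa$ and layer $h$, the distinguished edge has status $\mu_{\kappa,h}$. The other edges are open independently with probability $\lambda_{\kappa,h}$. All remaining columns independently follow the null law.

Set $\theta_\kappa=1$ if all $k$ pairs of world $\kappa$ equal $(0,1)$, and set $\theta_\kappa=0$ otherwise. The $\theta_\kappa$ are independent with mean $\beta^k$. If $\theta_\kappa=1$, pay reward $1$ at the state $f_k$ of every live maze of world $\kappa$. There are no other rewards.

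**Representation.** When $\theta_\kappa=1$, the only open edge into $f_h$ is the distinguished one. The states and pairs of value $1$ in world $\kappa$ are then exactly those on the paths to the live doors and along the keys. When $\theta_\kappa=0$, all values in that world vanish.

So every optimal value is a linear function of $(\theta_1,\dots,\theta_K)$ that depends only on the secret, with one exception. The value of an initial state is $\max_\kappa\theta_\kappa$. Adding this number to the head gives (1) with $d=K+1$. If $K=1$, no extra coordinate is needed.

**Safe transcripts.** Call a null transcript safe if the following hold for every agent.

- **(a)** All its episodes that enter a live maze have the same context.
- **(b)** It has at most $k$ such episodes.
- **(c)** None of these episodes plays the key of its maze.

Fix the secret and a safe transcript. By (c), none of its episodes can be rewarded. So the real process produces the transcript exactly when the initial contexts and the tried edges take their observed values. The contexts have the same law in both processes.

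By (a), the key columns that an agent observes lie in one context. They therefore use distinct pairs $(\lambda_{\kappa,h},\mu_{\kappa,h})$, and all observed columns are independent.

By (b), at most $k$ edges are observed in each key column. Given $(\lambda,\mu)$, their observed statuses have a probability that is a polynomial of degree at most $k$ in $\lambda$. By (5), the real and null probabilities agree.

**Regret.** Under $\mathbb P_0$, the secret is independent of the transcript. We bound the three ways of being unsafe.

- Two episodes with different contexts both enter live mazes with probability $M^{-2}$. So (a) fails with probability at most $NT^2/M^2$.
- If (a) holds and (b) fails, then some $k+1$ episodes of one agent have the same context, and the first of them enters a live maze. This has probability at most $N\binom T{k+1}m^{-k}M^{-1}\le NT/M^2$.
- An episode enters a live maze and plays its key with probability $M^{-1}A^{-k}=M^{-2}$. So (c) fails with probability at most $NT/M^2$.

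Thus $\mathbb P_0(\text{unsafe})\le3NT^2/M^2\le\delta$. By (3), every episode has expected regret at least

$$
1-(1-\beta^k)^K-\delta.
$$

For the first choice of parameters, this is at least $1-e^{-3}-1/20>0.9$. For the second, it equals $\beta^k/2$. ∎

### C.5 Proof of Corollary 5.1

In the three tabular constructions, rewards are paid only in layer $H$. Moreover, agent $i$ has the same episodic optimal value $v^i$ at every state of $\mathcal S_1$. Its discounted optimal value at each of these states is therefore $\gamma^{H-1}v^i/(1-\gamma^H)$. For $s\in\mathcal S_h$, it follows that

$$
Q^{i,*}_\gamma(s,a)=\gamma^{H-h}\Big(Q^{i,*}(s,a)+\frac{\gamma^H}{1-\gamma^H}\,v^i\Big),
$$

and the same formula holds for $V^{i,*}_\gamma$.

Since $v^i=\Phi(s_1)\theta^i$ for any fixed $s_1\in\mathcal S_1$, both functions are linear in $\theta^i$, with coefficients shared by all agents. A nonzero head has $v^i=1$. The probability that no reward is received was shown to be at least $0.8$ in Sections C.3 and C.4. ∎
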